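# Memoryless Compass-Free Range-and-Bearing Navigation Among Convex Obstacles: A Trichotomy by Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed safety velocity cone (SVC) controller of Smaili and Berkane uses only the relative position of the goal and the range and bearing to the nearest obstacle. It commutes with rotations, so it needs no compass, and it achieves almost global asymptotic stability (AGAS) under a curvature condition. We ask whether some safe, memoryless, locally Lipschitz law with the same inputs and symmetry achieves AGAS, for almost every goal, in every world of finitely many separated convex obstacles in $\mathbb R^n$. For $n=2$, a semialgebraic law does. For $n=3$, a $C^\infty$ law does, but no semialgebraic, analytic or other o-minimal law can. For $n\ge4$, no law can: one smooth, strongly convex obstacle defeats them all. Our three-dimensional law succeeds in every such world, and for every goal, for which any law of the class does.

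## I. Introduction

### A. Motivation and Prior Works

Reactive controllers of quite different designs meet the same difficulty: a robot can come to rest behind an obstacle that is too flat. Navigation functions among convex obstacles require an eccentricity bound [1]. The separating-hyperplane method [2] and the smoothed SVC controller [3] require the obstacle, at each undesired equilibrium, to be more curved than the sphere centered at the goal. The penalty-based law [4] needs this inequality in only one tangent direction. For safety filters, replacing the barrier function by an equivalent one does not change the stability of these equilibria [5].

Other designs use additional resources. The method in [6] uses the centers of ellipsoidal obstacles, and hybrid controllers such as [7] use memory. Circulation constraints [8] turn the obstacle normal by a fixed matrix, which for $n\ge3$ singles out preferred directions. Conversely, rotational symmetry is often imposed deliberately on learned planners [9].

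These works do not decide whether the curvature condition in [3] comes from that particular design or from the information it uses. We study this question over all laws with the inputs and symmetry of [3].

### B. Contributions of the Paper

We consider memoryless, locally Lipschitz, compass-free range-and-bearing laws that are safe and equal the nominal controller away from the obstacles. Such a law is *universal* if, in every world of separated convex obstacles, it achieves AGAS for almost every goal.

1. For $n=2$, we give a semialgebraic universal law, which works for every goal (Theorem 1).
2. For $n=3$, we give a $C^\infty$ universal law. It achieves AGAS exactly when the undesired equilibria of [3] have zero area and disconnect no dilated obstacle boundary. Otherwise, every law of the class fails (Theorem 2).
3. For $n\ge3$, no *tame* (o-minimal) law is universal. For $n\ge4$, consider a tame law that handles single balls. Among $C^2$ convex obstacles and for almost every goal, it succeeds only if the SVC controller does (Theorem 3 and Corollary 1).
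4. For $n\ge4$, one smooth, strongly convex obstacle defeats every law of the class, for an open set of goals (Theorem 4).

Several ideas are borrowed. Leaving an obstacle near its closest point to the goal comes from the Bug algorithms [10]. Storing information in the distance to a wall appears in [11]. The contrast between items 2 and 3 parallels Nussbaum's result on an unknown control sign, where rational controllers fail and oscillating gains succeed [12]. Our search combines a dense enumeration, as in [13], with the retracing of a driftless system, as in [14].

### C. Organization of the Paper

Section II defines the class of laws. Section III constructs the two universal laws, and Section IV proves the lower bounds. Section V states what remains open.

### D. Notation

We write $e_1,\dots,e_n$ for the standard basis, $\mathbb S^{n-1}$ for the unit sphere, and $\mathbf d_{\mathcal A}$ for the distance to a set $\mathcal A$. For real $z$, let $z_\pm:=\max(\pm z,0)$. The smooth function $\psi$ is $\psi(z):=e^{-1/z}$ for $z>0$ and $\psi(z):=0$ otherwise. A *null* set has Lebesgue measure zero. The letter $L$ denotes Lipschitz constants on bounded sets.

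## II. Problem Formulation

### A. Worlds and Control Laws

Fix a gain $k>0$, a safety margin $\epsilon>0$ and a sensing range $\epsilon'>\epsilon$. Let $\Delta:=\epsilon'-\epsilon$. The robot obeys $\dot x=u$ in $\mathbb R^n$, $n\geq 2$, with no outer wall.

**Assumption 1 (Convex world).** The obstacles $\mathcal O_1,\dots,\mathcal O_M$ are compact convex sets with nonempty interior, at mutual distances greater than $2\epsilon'$.

Let $d$ be the distance to their union, $\mathcal X_\epsilon:=\{d\ge\epsilon\}$ the practical free space, and $x_d\in\mathbf{int}(\mathcal X_\epsilon)$ the goal. The *layers* $\mathcal L_i:=\{\epsilon\le\mathbf d_{\mathcal O_i}\le\epsilon'\}$ are disjoint. Each inner boundary $\Sigma_i:=\{\mathbf d_{\mathcal O_i}=\epsilon\}$ is a convex $C^{1,1}$ hypersurface. In a layer, the robot measures $s:=d-\epsilon$ and $\nu:=\nabla d$, both of which are Lipschitz in $x$.

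A *law* is a locally Lipschitz map $F:\mathbb R^n\times[0,\Delta]\times\mathbb S^{n-1}\to\mathbb R^n$ with

$$F(z,\Delta,\nu)=-kz,\qquad \nu^\top F(z,0,\nu)\ge0. \tag{1}$$

The closed loop is $\dot x=F(x-x_d,s,\nu)$ in the layers and $\dot x=-k(x-x_d)$ elsewhere. We call a law

- *compass-free* if $F(Qz,s,Q\nu)=QF(z,s,\nu)$ for all $Q\in SO(n)$, so that the motion does not depend on the orientation of the sensor frame;
- *mirror-symmetric* if this identity holds for all $Q\in O(n)$;
- *tame* if its restriction to each set $\{\|z\|\le N\}$ is definable in an o-minimal structure on the real field [15].

Semialgebraic and real-analytic laws are tame. So is any law built from finitely many arithmetic operations, comparisons, exponentials and logarithms [16]. The controller of [3],

$$F_{\rm SVC}(z,s,\nu)=-kz+k(1-s/\Delta)(z^\top\nu)_+\,\nu, \tag{2}$$

is tame and mirror-symmetric.

Every law is safe. Indeed, (1) gives $\dot s\ge-Ls$, so $\mathcal X_\epsilon$ and its interior are positively invariant. Solutions are unique, and they are bounded because large balls around $x_d$ are positively invariant. A law *achieves AGAS* if $x_d$ is stable and attracts almost every point of $\mathcal X_\epsilon$.

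On bounded sets, the time-$t$ map of the closed loop has a Lipschitz inverse. Fubini's theorem therefore gives the following fact.

**(Z)** Given a Borel null set, almost every solution spends zero time in it.

### B. Geometry of a Layer

Unless stated otherwise, we put the origin at $x_d$. Define

$$p:=x-s\nu,\quad h:=p^\top\nu,\quad q:=h+s,\quad \tau:=p-h\nu,\quad m:=h-\frac{\epsilon}{1+\|p\|^2}.$$

All of these can be computed from the measurements, and $x=q\nu+\tau$ with $\tau\perp\nu$. The point $p$ is the projection of $x$ onto $\Sigma_i$, and $x\mapsto(p,s)$ is bi-Lipschitz on $\mathcal L_i$. The quantities $\nu,h,\tau,m$ are Lipschitz functions of $p$ alone.

Let $p_i$ be the point of $\Sigma_i$ closest to the goal. The undesired equilibria of (2) form the sets

$$\mathcal E_i:=\{p\in\Sigma_i:\ \tau=0,\ h>0\}.$$

For $C^2$ obstacles, the curvature condition of [3] says that each of them is a nondegenerate local maximum of $\|p\|$ on $\Sigma_i$.

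**Lemma 1.** *Consider a layer $\mathcal L_i$ of a convex world.*

1. *If $\tau=0$, then either $p=p_i$ and $m<h<0$, or $p\in\mathcal E_i$, $h>2\epsilon$ and $m>\epsilon$.*
2. *Along a $C^1$ curve with $\dot x=a\nu-B\tau$ and $B\ge0$, the functions $h$, $\|p\|$ and $m$ are non-increasing. Moreover, $m$ decreases strictly while $B\tau\ne0$.*
3. *The sets $\{m=0\}$ and $\{m=\epsilon\}$ are null.*

*Proof.* If $\tau=0$, then $p=h\nu\ne0$. For $h<0$, this identifies $p$ as the projection of the goal onto the dilated obstacle. For $h>0$, the segment $[p-2\epsilon\nu,p]$ lies in the dilated obstacle and so misses the goal. Hence $h>2\epsilon$, which proves item 1.

For item 2, at almost every time $\dot p$ and $\dot\nu$ exist and are orthogonal to $\nu$. Projection onto a convex set is firmly nonexpansive, and $\mathbf d_{\mathcal O_i}$ is convex. Thus, along any $C^1$ curve in the layer,

$$\dot p^\top\dot x\ge\|\dot p\|^2,\qquad\dot\nu^\top\dot x\ge0. \tag{3}$$

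If $B\tau=0$, then $\dot p=0$ and hence $\dot\nu=0$. Otherwise $\dot x$ is not parallel to $\nu$, so $\dot p\ne0$ and

$$p^\top\dot p=-\dot x^\top\dot p/B<0,\qquad \dot h=\tau^\top\dot\nu=-\dot x^\top\dot\nu/B\le0.$$

For item 3, the field $-\tau$ generates a flow of bi-Lipschitz maps of $\mathcal L_i$. By items 1 and 2, the images of either level set under these maps are pairwise disjoint. Uncountably many disjoint sets cannot all have positive measure. ∎

**Lemma 2.** *Consider a compass-free law $F$.*

1. *If $n\ge4$ or $F$ is mirror-symmetric, then $F=a\nu-B\tau$ with locally bounded scalars $a,B$.*
2. *If $n\ge3$, then along a solution in a layer, either $\tau$ never vanishes, or $\tau\equiv0$ and $p$ is constant.*

*Proof.* The vector $F(x,s,\nu)$ is fixed by every allowed symmetry that fixes $x$ and $\nu$. Under either hypothesis, $F(q\nu,s,\nu)$ is therefore parallel to $\nu$. Hence the component of $F$ orthogonal to $\nu$ has norm at most $L\|\tau\|$.

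In item 1, the symmetries also force $F\in\operatorname{span}(x,\nu)$, which gives the claim. In item 2, (3) gives $\|\dot p\|\le L\|\tau\|$. Thus $\|\dot\tau\|\le L'\|\tau\|$, and Grönwall's inequality applies in both time directions. ∎

## III. Universal Controllers in Two and Three Dimensions

### A. Feedback Control Design

Let $\sigma(\theta):=\Delta e^{-2\theta^2}$ for $\theta\ge0$, and let $\delta:=\sigma(3/4)<\Delta/3$. Choose $\chi:[0,\Delta]\to[0,1]$ equal to $0$ on $[0,\delta]$ and to $1$ on $[2\delta,\Delta]$. Take it piecewise linear for $n=2$ and smooth for $n=3$. Both laws have the form

$$F_n:=(1-\chi(s))\,G_n-\chi(s)\,kx. \tag{4}$$

In the plane, let $J$ be the rotation by $\pi/2$ and $y:=x^\top J\nu$, so that $\tau=yJ\nu$. We set

$$G_2:=-\big[h_-(\delta^2-y^2)_+\,q+s\,h_+\big]\nu+\big[(\delta-s)_+m_++y_--m_-y_+\big]J\nu. \tag{5}$$

In three dimensions, the available tangent directions are $\tau$ and $\nu\times\tau$, and both vanish over $\mathcal E_i$. We let the clearance shrink and use it as a clock, defining $\theta$ by $s=\sigma(\theta)$. As the clock advances, the robot tries a list of maneuvers along

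$$X:=\psi(m)\,\tau,\qquad Y:=\psi(m)\,\nu\times\tau,$$

and approximately retraces each maneuver that fails.

A *letter* is a vector field $rX$ or $rY$ with $r\in\mathbb Q\cap[-1,1]$. A *word* $W$ is a nonempty finite sequence of letters, of length $|W|$. It acts on a layer by following each letter for unit time. Its inverse $W^{-1}$ reverses the order and the signs.

Fix a sequence $W_1,W_2,\dots$ in which every word occurs infinitely often. By inserting one-letter words, we may assume $|W_l|\le l$. Write the $j$th letter of $W_1W_1^{-1}W_2W_2^{-1}\cdots$ as $\alpha_jX+\beta_jY$. Take a smooth $w\ge0$ with support in $[1/3,2/3]$ and integral one, and put

$$\alpha(\theta):=\sum_{j\ge1}\alpha_jw(\theta-j),\qquad\beta(\theta):=\sum_{j\ge1}\beta_jw(\theta-j),$$

$$Z:=\sigma'(\theta)\nu+\alpha(\theta)X+\beta(\theta)Y.$$

Along $Z$, the clock advances at unit rate. The block $W_lW_l^{-1}$ occupies an interval $[\theta_l,\theta_{l+1}]$ with integer endpoints, where

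$$\theta_l\ge l,\qquad \theta_{l+1}-\theta_l\le2\theta_l. \tag{6}$$

Between letters, the robot tests whether $m<\epsilon$. To implement the test, choose smooth, nonnegative, $1$-periodic functions $\gamma$ and $\omega$ with zero sets $\mathbb Z+[0,1/3]$ and $\mathbb Z+[1/3,2/3]$, respectively. Define

$$A:=\psi(s)\psi(m)\big[\gamma(\theta)+\psi(m-\epsilon)\big],\qquad C:=\psi(s)\,\omega(\theta)\,\psi(\epsilon-m),$$

$$G_3:=-\psi(-h)\,\psi(\delta^2-\|\tau\|^2)\,q\nu-\psi(-m)\tau+AZ-C\tau. \tag{7}$$

The last two terms are defined to be zero at $s=0$.

**Lemma 3.** *The maps $F_2$ and $F_3$ are compass-free laws. The first is semialgebraic and the second is $C^\infty$. In every convex world, both satisfy:*

- **(P1)** *Where $m<0$, one has $F_n=a\nu-B\tau$ with $B\ge0$.*
- **(P2)** *Where $m<0$ or $s\ge\delta$, one has $x^\top F_n<0$ unless $x=0$.*
- **(P3)** *Where $s=\delta$, one has $\nu^\top F_n\le0$ unless $q<0$ and $\|\tau\|<\delta$.*

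*Moreover, the goal is locally exponentially stable.*

*Proof.* Equivariance, (1), (P1) and (P3) are read from the formulas, using $\sigma'\le0$ and the identity $q=h$ at $s=0$. The map $F_2$ is locally Lipschitz and semialgebraic by construction.

Each derivative of $\alpha,\beta,\gamma,\omega,\sigma'$ with respect to $\theta$ is bounded. Each derivative of $\theta(s)$ grows at most like a power of $1/s$ as $s\to0$. The factor $\psi(s)$ therefore makes $F_3$ smooth at $s=0$. Near $s=\Delta$, it equals $-kx$.

For (P2), note that $m\ge0$ implies $h>0$, which implies $q>0$. Where $m<0$ or $s\ge\delta$, the products $(\delta-s)_+m_+$, $A\alpha$ and $A\beta$ vanish. Every remaining term of $x^\top G_n$ is nonpositive, and one is negative in each of the following cases.

- If $m<0$ and $\tau\ne0$, the tangential term is negative.
- If $m<0$ and $\tau=0$, then $h<0$ by Lemma 1. The first term is negative unless $x=0$.
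- If $m\ge0$, $s\ge\delta$ and $n=2$, then $-sh_+q<0$.
- If $m\ge0$, $\delta\le s<\Delta$ and $n=3$, then $\theta\in(0,3/4]$. At $s=\delta$, both $\gamma$ and $\omega$ are positive. Thus $A\sigma'q<0$ if $m>0$, and $-C\|\tau\|^2<0$ if $m=0$, by Lemma 1.

To cover $s>\delta$ in the last case, we choose $\chi$ strictly positive on $(\delta,\Delta]$, as we may. The nominal term of (4) is then negative there. This proves (P2).

If the goal lies in a layer, then $m<h=-s<0$ and $\tau=0$ at the goal. The formulas give $x^\top F_n\le-c(q^2+\|\tau\|^2)=-c\|x\|^2$ nearby, for some $c>0$. Otherwise the closed loop is nominal near the goal. ∎

### B. Safety and Stability Analysis

Safety follows from (1). Since these laws may increase the distance to the goal, we must first exclude cycles among obstacles. Let $\mathcal T_i:=\{x\in\mathcal L_i:s\le\delta\}$.

**Lemma 4.** *Consider a convex world and the law $F_2$ or $F_3$. Every solution either converges to the goal or eventually remains in $\mathcal T_i\cap\{m\ge0\}$ for some $i$.*

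*Proof.* By (P3), a solution can leave $\mathcal T_i$ only at a point with $q\le0$ and $\|\tau\|\le\delta$. Indeed, near any other point of $\{s=\delta\}$ we have $\dot s\le L|s-\delta|$. At an exit point, $m<h\le-\delta$. Since $p_i^\top\nu\le h$ by convexity, we also have

$$\|x\|\le-q+\delta=-h\le\|p_i\|.$$

Suppose the solution next meets $\bigcup_j\mathcal T_j$ in $\mathcal T_j$, having left $\mathcal L_i$ in between. We allow $j=i$. During this transfer, $\|x\|$ decreases by (P2). The solution crosses two bands $2\delta\le s\le\Delta$ while moving straight toward the goal, and $\|x\|$ drops by at least $\delta$ in each. Therefore

$$\|p_j\|-\delta\le\|p_i\|-2\delta,$$

so only finitely many transfers occur.

Consequently, the solution eventually avoids all the sets $\mathcal T_i$, or eventually remains in one layer. In the latter case, once $m$ takes a value $m_0<0$, it stays at most $m_0$ by (P1) and Lemma 1. If $m$ never becomes negative, the solution cannot leave $\mathcal T_i$ after entering it.

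Thus a solution that does not eventually remain in some $\mathcal T_i\cap\{m\ge0\}$ eventually lies in a compact set on which $x^\top\dot x<0$ for $x\ne0$. It then converges to the goal. ∎

**Theorem 1.** *Consider any planar convex world and any goal. The semialgebraic compass-free law $F_2$ achieves AGAS.*

*Proof.* Take a solution that remains in $\mathcal T_i\cap\{m\ge0\}$. There $\dot s=-sh$ with $h$ bounded away from zero, so $s\to0$. The coefficient of $J\nu$ is $v=(\delta-s)m+y_-\ge0$. By (3), the point $p$ moves monotonically along the closed curve $\Sigma_i$. It cannot pass $p_i$, where $m<0$, so it converges.

The limit of $x$ is an equilibrium, so it has $m=0$ and $y\ge0$. By Lemma 1, $y>0$ there. Eventually the tangential velocity is $(v/y)\tau$ with $v/y\ge0$, and Lemma 1 in reversed time shows that $m$ is non-decreasing. Since $m\ge0$ and $m\to0$, the solution eventually remains in $\{m=0\}$. By Lemma 1 and (Z), such solutions start in a null set. Lemmas 3 and 4 complete the proof. ∎

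The next theorem gives the exact replacement for the curvature condition in three dimensions.

**Theorem 2.** *Consider a convex world in $\mathbb R^3$ and a goal. The following are equivalent:*

- **(a)** *For every $i$, the set $\mathcal E_i$ has zero area and $\Sigma_i\setminus\mathcal E_i$ is connected.*
- **(b)** *The smooth law $F_3$ achieves AGAS.*
- **(c)** *Some compass-free law, possibly designed for this world and goal, achieves AGAS.*

*In every convex world, (a) holds for almost every goal. Hence $F_3$ is universal.*

*Proof.* Clearly (b) implies (c).

**(c) implies (a).** On $\Sigma_i$, the flow of $-\tau$ preserves $\{h\le0\}$. By Lemma 1 and LaSalle's principle, it takes each point of this set to $p_i$. Thus $\{h\le0\}$ lies in one component of $\Sigma_i\setminus\mathcal E_i$.

If (a) fails, let $V$ be another component, or $\mathcal E_i$ itself if that set has positive area. Then $h>0$ on $V$, and $\{x\in\mathcal L_i:p\in V\}$ has positive volume. By Lemma 2, $p$ cannot leave $V$ while the solution is in the layer. Nor can the solution leave the layer, since $\dot s=-kq<0$ at $s=\Delta$. Such solutions keep $\|x\|\ge\|p\|\ge\|p_i\|$, so (c) fails.

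**(a) implies (b).** Let $\mathcal N$ consist of the points of the layers at which

$$s=0,\quad\text{or}\quad\theta\in\mathbb Z+\tfrac13,\quad\text{or}\quad m\in\{0,\epsilon\},\quad\text{or}\quad p\in\mathcal E_i.$$

This set is null by (a) and Lemma 1. By (Z) and Lemma 4, it suffices to rule out a solution that remains in $\mathcal T_i\cap\{m\ge0\}$ and spends zero time in $\mathcal N$. Shifting time, assume $x(0)\notin\mathcal N$. This solution obeys

$$\dot x=AZ-C\tau,\qquad\dot\theta=A\ge0.$$

*Step 1: $C$ vanishes along the solution.* Suppose $C>0$ at some time. Then $m<\epsilon$, and the clock has a value $\theta_0\in(j-\frac13,j+\frac13)$ for some integer $j$. On this interval $\alpha=\beta=0$, so $m$ is non-increasing by Lemma 1. It follows that $A=0$ whenever $\theta\in[j,j+\frac13)$.

Hence $\theta$ remains in $[\theta_0,\max(\theta_0,j)]$ forever, and $C$ has a positive lower bound. So does $\|\tau\|$, by Lemma 1 and the compactness of $\{0\le m\le\epsilon\}$. But $x^\top\dot x\le-C\|\tau\|^2$ cannot then hold for all later times. Thus $C\equiv0$.

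*Step 2: the clock tends to infinity.* We now have $x(t)=\xi(\theta(t))$, where $\xi$ is the integral curve of $Z$ through $x(0)$, parameterized by $\theta$. Normal segments on which $m=0$ are integral curves of $Z$. By uniqueness, $m>0$ along $\xi$.

If $\theta(t)\to\theta_*<\infty$, then $A=0$ at $\xi(\theta_*)$. This forces $\theta_*\in[j,j+\frac13]$ for some integer $j$, and $m(\xi(\theta_*))\le\epsilon$. The function $m\circ\xi$ is constant for $\theta\in[j-\frac13,j+\frac13]$. Hence, at any sufficiently late time with $x(t)\notin\mathcal N$, we have $m<\epsilon$ and $|\theta-j|<\frac13$. Then $C>0$, contradicting Step 1.

So $\theta\to\infty$. Since $C\equiv0$ and $\omega>0$ on the integers,

$$m(\xi(j))\ge\epsilon\quad\text{for all large integers }j. \tag{8}$$

*Step 3: the starting points of the blocks converge to a point outside $\mathcal E_i$.* Let $L$ be a Lipschitz constant of $X,Y,\nu$ on $\mathcal L_i$. For large $l$, let $\zeta_l$ solve $\zeta'=\alpha(\theta)X(\zeta)+\beta(\theta)Y(\zeta)$ with $\zeta_l(\theta_l)=\xi(\theta_l)$. The integral of $|\alpha|+|\beta|$ between consecutive integers is at most one. Grönwall's inequality and (6) give

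$$\|\xi(\theta)-\zeta_l(\theta)\|\le\Delta e^{-2\theta_l^2+2L\theta_l},\qquad\theta\in[\theta_l,\theta_{l+1}]. \tag{9}$$

The curve $\zeta_l$ executes $W_lW_l^{-1}$ exactly, so $\zeta_l(\theta_{l+1})=\xi(\theta_l)$. Summing (9), we obtain $p_*\in\Sigma_i$ with

$$\|\xi(\theta_l)-p_*\|=O(e^{-\theta_l^2}),\qquad m(p_*)\ge\epsilon.$$

If $p_*\in\mathcal E_i$, then $\xi_*(\theta):=p_*+\sigma(\theta)\nu(p_*)$ is also an integral curve of $Z$. Grönwall's inequality in reversed time gives

$$\|\xi(\theta(0))-\xi_*(\theta(0))\|\le e^{L(\Delta+\theta_l)}\,O(e^{-\theta_l^2})\longrightarrow0.$$

Then $x(0)$ projects to $p_*$, contradicting $x(0)\notin\mathcal N$. Hence $p_*\notin\mathcal E_i$.

*Step 4: some word succeeds.* On $U:=\{p\in\Sigma_i:m>0\}\setminus\mathcal E_i$, the fields $X,Y$ span the tangent plane. They vanish on the rest of $\Sigma_i$. Following $X$ for time $r_1$ and then $Y$ for time $r_2$ from $p\in U$ defines a continuous map

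$$(r_1,r_2)\mapsto p+r_1X(p)+r_2Y(p)+o(|r_1|+|r_2|).$$

By Brouwer's theorem, its image contains a neighborhood of $p$ in $\Sigma_i$. The orbits of the group generated by the two flows are therefore open in $U$, so each connected subset of $U$ lies in one orbit.

By (a), a path in $\Sigma_i\setminus\mathcal E_i$ joins $p_*$ to $p_i$. Stop it when $m$ first equals $\epsilon/2$. Its endpoint lies in the orbit of $p_*$. Approximating the flow times by rationals and subdividing them yields a word $W$ with $m(W(p_*))<\epsilon$.

Along the infinitely many indices with $W_l=W$, (9) gives $\xi(\theta_l+|W|)\to W(p_*)$. This contradicts (8) and proves (b).

**Almost every goal.** In fixed coordinates, the points of $\mathcal E_i$ correspond to the preimages of $x_d$ under

$$\Gamma_i:\Sigma_i\times(0,\infty)\to\mathbb R^n,\qquad\Gamma_i(p,\lambda):=p-\lambda\nu(p). \tag{10}$$

For goals in a bounded set, only bounded $\lambda$ matter, and there $\Gamma_i$ is Lipschitz. By the area formula [17], the number of preimages has a finite integral over these goals. Thus $\mathcal E_i$ is finite for almost every goal, which implies (a). ∎

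Condition (a) can fail. For a solid circular cylinder with the goal on its axis, $\mathcal E_i$ contains a circle over the far rim.

## IV. Convex Worlds That Trap the Robot

### A. Tame Laws

The law $F_3$ oscillates infinitely often as $s\to0$. We now show that no tame law can replace it.

We say that $\bar p\in\mathcal E_i$ *traps* if all solutions from some nonempty open set remain in $\mathcal L_i$, bounded away from the goal. We call $\bar p$ *axial* if, near $\bar p$, the surface $\Sigma_i$ is invariant under rotations about the line through the goal and $\bar p$. Minima and maxima below refer to $\|p\|$ on $\Sigma_i$.

**Theorem 3.** *Consider a tame compass-free law with $n\ge3$. There is a set $\Lambda\subset(0,\infty)$, finite in each bounded interval and depending only on the law, such that each component $I$ of $(0,\infty)\setminus\Lambda$ has one of the following properties.*

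- **(i)** *In every convex world and for every goal, each strict local minimum $\bar p\in\mathcal E_i$ with $\|\bar p\|\in I$ traps.*
- **(ii)** *The same holds for each strict local maximum.*

*If $n=3$ and the law is not mirror-symmetric, both properties are asserted only for axial $\bar p$.*

*Proof.* In this proof, $y:=\|\tau\|$. For $y>0$, equivariance gives

$$F=a(h,y,s)\,\nu+b(h,y,s)\,\frac{\tau}{y}+c(h,y,s)\,\frac{\nu\times\tau}{y},$$

where $a,b,c$ are the first three components of $F((h+s)e_1+ye_2,s,e_1)$. By Lemma 2, the last term is absent if $n\ge4$ or $F$ is mirror-symmetric. We treat that case first.

*Step 1: choosing a band.* For each integer $N\ge0$, apply the $C^1$ cell decomposition theorem [15, Chap. 7, Theorem 3.2] to the sign sets of $a$ and $b$ in $(N,N+1)\times(0,1)\times[0,\Delta]$. It splits $(N,N+1)$ into finitely many points and open intervals $I$, with the following property.

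For each $I$, there are a continuous $f:I\to(0,1]$ and $C^1$ functions $0=g_0<\dots<g_r=\Delta$ on

$$\mathcal C:=\{(h,y):h\in I,\ 0<y<f(h)\}$$

such that $a$ and $b$ each have constant sign (positive, zero or negative) on every graph $s=g_j(h,y)$ and between consecutive graphs. Let $\Lambda$ consist of all the splitting points and the positive integers.

Call $g_j$ a *wall* if $j\in\{0,r\}$ or $b=0$ on its graph. By continuity, $b$ has constant sign between consecutive walls. By (1), $a\ge0$ on $g_0$ and $a<0$ on $g_r$. Let $g^+$ be the lowest wall above $g_0$ on which $a\le0$, and let $g^-$ be the wall just below it. Then $a\ge0$ on $g^-$.

*Step 2: the band $g^-<s<g^+$ is invariant while $(h,y)\in\mathcal C$.* A solution in the band cannot reach $s=0$, because $\dot s\ge-Ls$. It cannot reach $s=\Delta$, where $\dot s<0$.

On any other wall, $\dot x=a\nu$. If $a=0$, the wall consists of equilibria, which cannot be reached in finite time. Otherwise, consider a first contact time. Since $h$ and $y$ are Lipschitz and constant along normals, their derivatives vanish at that time. So $s-g^\pm(h,y)$ has derivative $a$, whose sign excludes arrival from inside the band.

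*Step 3: trapping.* Suppose $b\le0$ in the band, and let $\bar p$ be as in (i). Choose a compact neighborhood $V$ of $\bar p$ in $\Sigma_i$ on which $h\in I$, $y<f(h)$, and $\bar p$ is the only minimizer. Consider the initial conditions with

$$p\in V,\qquad \|p\|<\min_{\partial V}\|\cdot\|,\qquad y>0,\qquad g^-<s<g^+.$$

They form an open set. It is nonempty because $\tau$, the surface gradient of $\|p\|^2/2$, cannot vanish identically near a strict minimum.

While $p\in V$, Lemma 2 keeps $y>0$ and Step 2 keeps the solution in the band. Lemma 1 then makes $\|p\|$ non-increasing, so $p$ never reaches $\partial V$. This proves (i). If $b\ge0$ in the band, then $\|p\|$ is non-decreasing, and the same argument proves (ii).

*Step 4: the remaining case.* Let $n=3$ and let $\bar p$ be axial. Choose $V$ invariant under the axial rotations. Deleting $c$ gives the mirror-symmetric law

$$\tfrac12\big[F(z,s,\nu)-F(-z,s,-\nu)\big].$$

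Over $V$, the vectors $x$ and $\nu$ lie in a plane containing the axis. Where $y>0$, the deleted term is therefore a continuous multiple of the rotation field $\bar p\times x$. Solutions of the two laws thus differ by a time-dependent rotation about the axis, which preserves $h,y,s$ and $V$. The same initial conditions are trapped. ∎

**Corollary 1.** *Let $n\ge3$. Consider a tame compass-free law $F$ that achieves AGAS, for almost every goal, in every world consisting of one ball.*

1. *If a convex world has an obstacle whose boundary contains an open piece of a hyperplane, then $F$ fails for a nonempty open set of goals. In particular, no tame compass-free law is universal.*
2. *Suppose $n\ge4$ or $F$ is mirror-symmetric. In every convex world with $C^2$ boundaries and for almost every goal, if $F$ achieves AGAS, then so does $F_{\rm SVC}$.*

*Proof.* Let $I$ be a component that meets $(2\epsilon,\infty)$. For a sufficiently small ball, the farthest point of $\Sigma_1$ lies at a distance in $I$ for a nonempty open set of goals. This point is an axial strict maximum. Hence (ii) fails on $I$, and (i) holds.

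For item 1, $\Sigma_i$ has an open flat piece with normal $\nu$. Take the goals $\bar p-\lambda\nu$, with $\bar p$ in that piece and $\lambda\notin\Lambda$ large. They form an open set. For each of them, $\bar p$ is an axial strict minimum, so it traps.

For item 2, the maps (10) are $C^1$. By Sard's theorem, almost every goal is a regular value of each $\Gamma_i$ and lies outside the null sets $\Gamma_i(\Sigma_i\times\Lambda)$. Fix such a goal. Each $\mathcal E_i$ is then finite. At each of its points, the Hessian $\mathbf I-hS$ of $\|p\|^2/2$ is invertible, where $S:=D\nu$ is the shape operator of $\Sigma_i$.

If $F$ achieves AGAS, then (i) shows that none of these Hessians is positive definite. Near a point of $\mathcal E_i$, the field (2) equals $-k\tau-k(s/\Delta)q\nu$, which extends to a $C^1$ field across $\Sigma_i$. Its Jacobian is $-k(\mathbf I-hS)$ on the tangent space and $-kh/\Delta$ along $\nu$.

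Every undesired equilibrium is therefore hyperbolic with a positive eigenvalue, and has a null basin by the stable manifold theorem. Finally, [3, Theorem 2] states that under (2) the goal is exponentially stable and all solutions converge to $\{x_d\}\cup\bigcup_i\mathcal E_i$. This set is finite, so (2) achieves AGAS. ∎

### B. Arbitrary Laws

For $n\ge4$, Lemma 2 confines the velocity to $\operatorname{span}(x-x_d,\nu)$. We construct a rounded plate with a region behind it whose side walls are tangent to both vectors. In this subsection, the origin is the center of the plate.

**Theorem 4.** *Let $n\ge2$. There are a convex obstacle $\mathcal O$, with $C^\infty$ boundary and positive principal curvatures, and a nonempty open set of goals with the following property. For each of these goals, there is a set $\mathcal S\subset\mathcal X_\epsilon$ with nonempty interior, bounded away from $x_d$, that cannot be left by any motion in $\mathcal X_\epsilon$ of the form*

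$$\dot x=u_1(t)(x-x_d)+u_2(t)\,\nu(x),\qquad u_1,u_2\text{ locally bounded}. \tag{11}$$

*Consequently, no compass-free law is universal for $n\ge4$, and no mirror-symmetric law is universal for $n\ge2$.*

*Proof.* Let $\eta:=1/(4n(2+\epsilon'))$. Choose a smooth, even, convex function $\varrho$ with $\varrho(z)=|z|$ for $|z|\ge\eta$. Then $|\varrho'|\le1$, $\varrho(0)\le\eta$ and $\varrho(z)\ge|z|\ge z\varrho'(z)$. On $\mathbb S^{n-1}$, define

$$H(v):=\eta+\sum_{i<n}\varrho(v_i),\qquad r(v):=H(v)-\sum_{i<n}v_i\varrho'(v_i)\ge\eta.$$

The $1$-homogeneous extension of $H$ has gradient $\sum_{i<n}\varrho'(v_i)e_i+r(v)v$ at $v$. Its Hessian on $v^\perp$ is the positive definite form

$$z\mapsto\sum_{i<n}\varrho''(v_i)z_i^2+r(v)\|z\|^2.$$

Hence $H$ is the support function of a smooth convex body $\mathcal O$ with positive curvatures, and the gradient is its boundary point with normal $v$ [18, Sec. 2.5]. Every $x\in\mathcal X_\epsilon$, with $\nu=\nabla d(x)$, thus satisfies

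$$x_i=\varrho'(\nu_i)+\lambda\nu_i\quad(i<n),\qquad x_n=\lambda\nu_n, \tag{12}$$

where $\lambda:=r(\nu)+d(x)\ge\epsilon$. Since $H(v)\ge\sum_{i<n}|v_i|$, the body contains the plate $[-1,1]^{n-1}\times\{0\}$. Also, $H(-e_n)\le n\eta<1$.

Take any goal with $|x_{d,i}|<1/2$ for $i<n$ and $\ell:=-x_{d,n}\in(1+\epsilon',2+\epsilon')$. These goals form an open subset of $\mathbf{int}(\mathcal X_\epsilon)$. For $i<n$, put

$$\mu_i^\pm:=\frac{1\mp x_{d,i}}{\ell}\in\Big(2n\eta,\frac32\Big),\qquad f_i^\pm(x):=1+\mu_i^\pm x_n\mp x_i.$$

Each $f_i^\pm$ vanishes at $x_d$. Let

$$\mathcal S:=\{x\in\mathcal X_\epsilon:\ x_n>0\ \text{and all }f_i^\pm(x)>0\},$$

the shadow of the plate as seen from the goal. It has nonempty interior and is bounded away from $x_d$.

Let $x\in\overline{\mathcal S}$. Then $x_n>0$, because the plate lies in $\mathcal O$, and so $\nu_n>0$. If $\pm\nu_i\ge\eta$, then (12) and $f_i^\pm\ge0$ give $|\nu_i|\le\frac32\nu_n$. Hence $1\le n\eta^2+\frac94n\nu_n^2$, which implies

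$$\nu_n\ge\frac1{2\sqrt n}.$$

Suppose in addition that $f:=f_i^\pm$ vanishes at $x$. From (12) and $|\varrho'|\le1$, we get

$$\pm\nu_i\ge\mu_i^\pm\nu_n>\eta.$$

Thus $\varrho'(\nu_i)=\pm1$ throughout a neighborhood of $x$. There, (12) yields $f=\lambda\nabla f^\top\nu$. We also have $f=\nabla f^\top(x-x_d)$, because $f$ is affine and vanishes at the goal. Along (11), in this neighborhood,

$$\dot f=(u_1+u_2/\lambda)\,f.$$

So $f$ cannot reach zero from positive values in finite time, and no motion (11) leaves $\mathcal S$. By Lemma 2, the closed loops of the laws named in the theorem have the form (11). ∎

Theorem 4 allows $u_1,u_2$ to depend on the entire past. Memory therefore does not help unless the controller uses it to move in a third direction.

## V. Conclusion

For memoryless, locally Lipschitz, compass-free range-and-bearing laws among separated convex obstacles, the dimension decides whether the curvature condition of [3] can be removed. In the plane, a semialgebraic law removes it. In three dimensions, a smooth law replaces it by a necessary and sufficient condition that holds for almost every goal, and no tame law is universal. From dimension four on, no law is universal. There, among $C^2$ obstacles and for almost every goal, the SVC controller succeeds whenever any tame law that handles balls does.

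The law $F_3$ is an existence result, and we claim neither a bound on its arrival time nor robustness to noise. The lower bounds do not cover controllers with a fixed reference frame or a full range scan. We leave open whether item 2 of Corollary 1 holds for $n=3$ without mirror symmetry.
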